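# Minimax estimation of the largest conditional extreme value index with a functional covariate under random right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the extreme value index of a heavy-tailed response depends on a random curve, the index of the whole population is its essential supremum. We estimate this quantity when censoring is independent of the response only given the curve. We assume tails in a uniform Hall class and a lower bound on the probability of nearly maximal indices, and we maximise the risk over the law of the covariate. Suppose that this lower bound is polynomial and that the curves lie in a Sobolev ball of order $k$. Suppose also that the reciprocal indices of the response and of the censoring are Lipschitz for the semi-metrics based on derivatives of orders $q_1<k$ and $q_2\le k$. Then the minimax rate is
$$(\log n)^{\min(q_1,q_2)-k}+(\log n)^{q_1-k-2}(\log\log n)^4 .$$
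The second term is the rate without censoring, so censoring leaves the rate unchanged exactly when $q_2\le q_1-2$. A matrix version of the censored Hill estimator attains the rate without knowing $k$, $q_1$ or $q_2$. Matching bounds are also given for Hölder indices on spaces with polynomial metric entropy.

**Key words:** censored data; extreme value index; functional data; semi-metric; minimax rate.

**AMS 2010 Mathematics Subject Classification:** 62G32; 62N02; 62C20.

## 1. Introduction

Consider a covariate $X$ with law $P_X$ on a semi-metric space $(\mathbf E,d)$, a positive response $Y$ and a censoring variable $C$, with $Y$ and $C$ independent given $X$. The data are $n$ independent copies $(X_i,\delta_i,Z_i)$ of $(X,\delta,Z)$, where $Z=\min(Y,C)$ and $\delta=\mathbf 1_{\{Y\le C\}}$. The conditional survival functions $\overline F(\cdot|x)$ of $Y$ and $\overline G(\cdot|x)$ of $C$ belong to the Hall class, uniformly in $x$.

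**(A1)** There are constants $D\ge2$ and $\beta>0$, and measurable functions $a,c_1,c_2:\mathbf E\to[1/D,D]$ and $b:\mathbf E\to[0,D]$, such that for all $x\in\mathbf E$ and $t\ge1$,
$$\left|\frac{\overline F(t|x)}{c_1(x)t^{-a(x)}}-1\right|\le Dt^{-\beta},\qquad \left|\frac{\overline G(t|x)}{c_2(x)t^{-b(x)}}-1\right|\le Dt^{-\beta}.$$

The conditional extreme value indices are $\gamma_1=1/a$ and $\gamma_2=1/b$. Complete data correspond to $C=\infty$, $b=0$ and $c_2=1$.

Ushize Rutikanga and Diop (2021) estimate $\gamma_1(x)$ by a kernel statistic which can be written
$$\frac{\sum_iK(d(x,X_i)/h)\log_+(Z_i/y_n)}{\sum_iK(d(x,X_i)/h)\,\delta_i\mathbf 1_{\{Z_i>y_n\}}}.\tag{1}$$
They compare numerically the semi-metrics
$$d_q(x,x')=\|x^{(q)}-x'^{(q)}\|_2$$
for $q=2,3,4$. In infinite dimension, a ball containing enough observations also contains quite different curves. We therefore ask: *how well can one estimate the extreme value index of such a mixed group, and how does the answer depend on the derivatives that drive the response and the censoring?*

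Let $P_X$ be the law of the curves in the group, which may be a fixed ball or the whole population. As $t\to\infty$, the normalised measure $c_1t^{-a}dP_X$ concentrates where $a$ is close to its essential infimum. Hence $\mathbb P(Y>t)$ is regularly varying, and the extreme value index of $Y$ is
$$\Gamma=\operatorname{ess\,sup}\gamma_1(X)=1/\theta,\qquad \theta=\operatorname{ess\,inf}a(X).$$

With a fixed bandwidth, (1) need not converge to $\Gamma$. Take two equally likely curves in the ball, at the same distance from $x$, with exact Pareto laws and with $(a,b)$ equal to $(\frac12,\frac32)$ and $(\frac32,\frac12)$. Then $(Z,\delta)$ has the same law as when $a=b=1$. For intermediate thresholds (1) tends to $1$, whereas $\Gamma=2$. Thus the curves are needed even though the target is unconditional.

Our contribution is the minimax rate for $\Gamma$, under (A1) and the margin and regularity assumptions of Section 2. The rate is the sum of the complete-data rate and of a term set by the *more regular* of $a$ and $b$. The latter term can be larger by almost $(\log n)^2$, however small the fixed bound on the proportion of censored extremes. It disappears when the censoring law is known.

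### 1.1. Literature review

The correction of Hill's estimator by the proportion of uncensored extremes goes back to Beirlant *et al.* (2007) and Einmahl *et al.* (2008). Ndao *et al.* (2016) and Stupfler (2016) added random covariates. Functional covariates are treated by Gardes and Girard (2012) for complete data and by Ushize Rutikanga and Diop (2021) under censoring. These conditional results concern one value of the covariate. Einmahl and He (2023) study heterogeneous power laws without censoring, and Stupfler (2019) studies extremes under dependent censoring.

The closest work is Bladt and Øhlenschlæger (2024). They show that extremes concentrate on the covariates with the largest index, and prove limit theorems for extreme Kaplan–Meier integrals. Their covariate is finite-dimensional and their censoring index does not depend on it. Their theorems centred at the limit have a normalisation of smaller order than $\log n$. Bladt and Henningsen (2026) let the scale of the censoring tail vary, with constant indices. We know of no minimax result for $\Gamma$ under covariate-dependent censoring, or with a functional covariate.

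Several of our tools are borrowed. Moment matrices for mixtures appear in Lindsay (1989). Locating the edge of a spectrum with squared polynomials is the Lanczos method, analysed by Kuczyński and Woźniakowski (1992) and applied to noisy sums of exponentials by Wagman (2024). Lower bounds by moment matching follow Lepski *et al.* (1999) and Wu and Yang (2019). Perturbing the response and the censoring together is an idea of Robins and Ritov (1997) and Robins *et al.* (2009) for missing data. Robins and Ritov also showed that knowing the missingness mechanism can matter although the likelihood factorises.

### 1.2. Construction of the estimator

Put
$$y=n^{1/(20D)},\qquad M=\lfloor\log n\rfloor,\qquad N=\lfloor n^{1/20}\rfloor .$$
The exponents are chosen for convenience. For a Borel set $B\subset\mathbf E$ and $0\le j\le2M$, define
$$U_j(B)=\frac1{n-N}\sum_{i>N}\mathbf 1_B(X_i)\,\delta_i\mathbf 1_{\{Z_i>ye^j\}},\qquad V_j(B)=\frac1{n-N}\sum_{i>N}\mathbf 1_B(X_i)\log_+\frac{Z_i}{ye^j}.$$
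When $B$ is a ball, $V_0(B)/U_0(B)$ is (1) with the uniform kernel. We use all the thresholds together through the matrices
$$\mathbf U=(U_{i+j}(B))_{0\le i,j\le M},\qquad \mathbf V=(V_{i+j}(B))_{0\le i,j\le M}.$$
With $\lambda=y^{-\beta/2}V_0(B)+n^{-1/3}$, let
$$\hat\Gamma(B)=\max_{v\neq0}\frac{v^T(\mathbf V-\lambda\mathbf I)v}{v^T(\mathbf U+\lambda\mathbf I)v}\tag{2}$$
if $\mathbf U+\lambda\mathbf I$ is positive definite, and $\hat\Gamma(B)=0$ otherwise. This is a largest generalised eigenvalue.

Let $\mathcal P$ be a family of at most $n^2$ Borel sets, which may depend on $X_1,\dots,X_N$. The estimator is
$$\hat\Gamma=\max_{B\in\mathcal P}\hat\Gamma(B),\quad\text{truncated to }[0,D].\tag{3}$$
Writing $B(x,h)$ for the closed ball, the *default family* consists of the cells
$$B_{i,h}=B(X_i,h)\setminus\bigcup_{j<i}B(X_j,h),\qquad i\le N,\quad h\in\{1,\tfrac12,\dots,\tfrac1n\}.$$

Section 2 states the results, and Section 3 applies them to the semi-metrics $d_q$. Section 4 concludes. The proofs form the Appendix, Section 5.

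## 2. Assumptions and asymptotic results

The first result needs no regularity in $x$. The oscillation of a function on a set is its supremum minus its infimum there.

**Proposition 1.** *Suppose (A1) holds. There are positive constants $A,\kappa,n_0$, depending only on $D$ and $\beta$, such that for $n\ge n_0$ the following statements hold together with probability at least $1-1/n$.*

1. *$\hat\Gamma\le\Gamma$.*
2. *Take any collection of at most $n^{1/10}$ disjoint members of $\mathcal P$, on each of which $a$ and $b$ have oscillations at most $w_1>0$ and $w_2\ge0$. Suppose that the part of their union where $a\le\theta+u$ has $P_X$-probability at least $e^{-L}$, with $u\ge0$ and $1\le L\le\kappa\log n$. Then*
$$\Gamma-\hat\Gamma\le A\left\{u+\min(w_1,w_2)+w_1\left(\frac{L\log(2+1/w_1)}{\log n}\right)^2+n^{-\kappa}\right\}.\tag{4}$$

**Remark 1.** Since the error has a known sign, the bandwidth is selected by taking a maximum. The same holds for the semi-metric: if $\mathcal P$ contains the cells of several semi-metrics, (4) holds for the best of them.

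The next assumption bounds how rare the curves with nearly maximal index can be.

**(A2)** For a given continuous nonincreasing function $\ell:(0,\infty)\to[1,\infty)$,
$$\mathbb P(a(X)\le\theta+u)\ge e^{-\ell(u)}\quad\text{for all }u>0.$$

We impose either of the following two regularity assumptions. Neither restricts $c_1$ or $c_2$.

**(A3)** For integers $k\ge1$ and $0\le q_1,q_2\le k$, the space is
$$\mathbf E=\{x\in H^k[0,1]:\|x\|_2+\|x^{(k)}\|_2\le D\},\qquad d=d_0,$$
and
$$|a(x)-a(x')|\le Dd_{q_1}(x,x'),\qquad |b(x)-b(x')|\le Dd_{q_2}(x,x').$$
In this case put $\omega_j=(\log n)^{q_j-k}$.

**(A3′)** The least number $\mathcal N(h)$ of balls of radius $h$ covering $\mathbf E$ satisfies $\log\mathcal N(h)\asymp h^{-\tau}$ as $h\to0$, for some $\tau>0$. For some $\alpha_1,\alpha_2\in[0,1]$,
$$|a(x)-a(x')|\le Dd(x,x')^{\alpha_1},\qquad |b(x)-b(x')|\le Dd(x,x')^{\alpha_2}.$$
A zero exponent means no condition. In this case put $\omega_j=(\log n)^{-\alpha_j/\tau}$.

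Let $m_n=\log n/\log(e/\omega_1)$, and let $u_n$ be the unique positive solution of
$$u_n=\omega_1\,\ell(u_n)^2/m_n^2.\tag{5}$$

We consider two minimax risks. The first is
$$\mathcal R_n=\inf_{\tilde\Gamma}\sup\mathbb E|\tilde\Gamma-\Gamma|,$$
where the infimum is over all estimators and the supremum is over all laws of $(X,Y,C)$ satisfying (A1), (A2) and the chosen regularity assumption. The second, $\mathcal R_n(G)$, is defined in the same way with the conditional censoring law $G$ fixed and known. Here $G$ is any law satisfying (A1), with no regularity required of $b$. Complete data are a special case.

**Theorem 1.** *Consider the model given by (A1), (A2) and either (A3) or (A3′). Suppose that $\ell(\omega_1)\le m_n$ for all large $n$. Then*
$$\mathcal R_n\asymp\min(\omega_1,\omega_2)+u_n,\qquad \mathcal R_n(G)\asymp u_n .$$
*The estimator (3) with the default family attains the first rate. It attains the second after the cells are subdivided according to the value of $b$.*

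The condition $\ell(\omega_1)\le m_n$ is equivalent to $u_n\le\omega_1$. It holds whenever the bound in (A2) is polynomial in $u$. The estimator uses $D$ and $\beta$, but not $\ell$, $k$, $q_j$, $\tau$ or $\alpha_j$.

**Remark 2.** In the setting of Theorem 1 with (A3′), uniformly consistent estimation is possible if and only if $\max(\alpha_1,\alpha_2)>0$. So regularity of the censoring index suffices even when $\gamma_1$ is merely measurable. This resembles double robustness for missing data, but the usual product of two errors is replaced by their minimum, and the minimum cannot be improved.

**Remark 3.** The proof shows that the order of $\mathcal R_n$ is unchanged if one also requires the ultimate censored proportion $b/(a+b)$ to be below any fixed positive number.

## 3. Application to semi-metrics based on derivatives

Assume (A3) with $q_1<k$, and take $\ell(u)=\ell_0+\nu\log_+(1/u)$ with $\ell_0\ge1$ and $\nu>0$. Then (A2) reads
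$$\mathbb P(a(X)\le\theta+u)\ge e^{-\ell_0}u^\nu,\qquad 0<u\le1.\tag{6}$$
This covers, for example, any $a(X)$ whose density is bounded below near $\theta$.

Here $m_n\asymp\log n/\log\log n$. Since $\omega_1/m_n^2\le u_n\le\omega_1$, we have $\ell(u_n)\asymp\log\log n$. Theorem 1 therefore gives the following.

**Corollary 1.** *Under (A1), (6) and (A3) with $q_1<k$, the minimax risk has the following exact order.*

| Censoring | Minimax rate |
|---|---|
| unknown, $q_2\ge q_1$ | $(\log n)^{q_1-k}$ |
| unknown, $q_2=q_1-1$ | $(\log n)^{q_1-k-1}$ |
| unknown, $q_2\le q_1-2$ | $(\log n)^{q_1-k-2}(\log\log n)^4$ |
| known, or absent | $(\log n)^{q_1-k-2}(\log\log n)^4$ |

For instance, when $q_1=4<k$, the orders $q_2=4,3,2$ give three different rates. All are attained with cells built from the $L^2$ distance, without computing any derivative.

Other margins are read from (5). If $\nu=0$ in (6), so that the largest index has positive probability, the power of $\log\log n$ is $2$ instead of $4$. If $\ell(u)=\max(1,u^{-\nu})$ with $0<\nu<1/(k-q_1)$, as for exponential small ball probabilities, then
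$$u_n\asymp\left\{(\log n)^{q_1-k-2}(\log\log n)^2\right\}^{1/(1+2\nu)}.$$

## 4. Conclusion and further work

Under the assumptions of Theorem 1, curves can be grouped into cells on which $a$ and $b$ vary by about $\omega_1$ and $\omega_2$. Inside a cell, the use of many thresholds resolves the values of $a+b$ on a finer scale. It cannot reveal a variation of $a$ that is cancelled by an opposite variation of $b$. The largest such variation has order $\min(\omega_1,\omega_2)$, and this is the cost of censoring.

The results are asymptotic, and we have not studied finite-sample tuning. The least favourable laws of $X$ depend on $n$, and a specified process may allow faster rates. The rate for a given Gaussian covariate, and adaptation to $D$ and $\beta$, are left open.

## 5. Appendix

### 5.1. Preliminary

Write
$$s=a+b\in[1/D,2D],\qquad z=e^{-s},\qquad d\mu=\frac{c_1c_2}{s}\,y^{-s}\,dP_X .$$
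For $v\in\mathbb R^{M+1}$, let $Q_v(\zeta)=\sum_{j=0}^Mv_j\zeta^j$ and let $|v|$ be the Euclidean norm. In Lemma 1 and in the proof of Proposition 1, implied constants and the meaning of "large $n$" depend only on $D$ and $\beta$. Elsewhere they may depend on all the fixed parameters of the model.

**Lemma 1.** *Suppose (A1) holds. For large $n$, with probability at least $1-1/n$, we have for all $B\in\mathcal P$ and all $v$*
$$\left|v^T\mathbf Vv-\int_BQ_v(z)^2d\mu\right|\le\frac\lambda2|v|^2,\qquad \left|v^T\mathbf Uv-\int_BaQ_v(z)^2d\mu\right|\le\frac\lambda2|v|^2,$$
*and $\lambda\le2\{y^{-\beta/2}\mu(B)+n^{-1/3}\}$.*

**Proof of Lemma 1.** We omit $x$ from the notation. For $t\ge1$,
$$\mathbb E[\log_+(Z/t)\mid X=x]=\int_t^\infty\overline F(u)\overline G(u)\frac{du}u=\frac{c_1c_2}st^{-s}\{1+O(t^{-\beta})\}.$$
Also,
$$\mathbb P(Z>t,\delta=1\mid X=x)=\int_{(t,\infty)}\overline G(u-)\,dF(u)=c_2\{1+O(t^{-\beta})\}\int_{(t,\infty)}u^{-b}dF(u).$$
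By parts, the last integral is
$$t^{-b}\overline F(t)-b\int_t^\infty u^{-b-1}\overline F(u)\,du=c_1t^{-s}\{a/s+O(t^{-\beta})\}.$$
Condition on $X_1,\dots,X_N$ and take $t=ye^j$. The means of $V_j(B)$ and $U_j(B)$ are then $\int_Bz^jd\mu$ and $\int_Baz^jd\mu$, up to $O(y^{-\beta}\mu(B))$.

The summands of $U_j$ are bounded by one. Those of $V_j$ are bounded by $\log_+Y_i$, and $\mathbb P(\log Y>t)\le D(1+D)e^{-t/D}$ for $t\ge0$. By Bernstein's inequality, each statistic is within $n^{-2/5}$ of its mean except with probability at most $2\exp(-cn^{1/5})$. There are $O(n^2\log n)$ statistics. Hence, with probability at least $1-1/n$, every matrix entry differs from the corresponding integral by at most
$$e_B=O(y^{-\beta}\mu(B))+n^{-2/5}.$$

Put $\lambda^*=y^{-\beta/2}\mu(B)+n^{-1/3}$. Since $y$ is a positive power of $n$, we have $(M+1)e_B\le\lambda^*/4$ for large $n$, uniformly in $B$. The bound on the entry $V_0(B)$ gives $\lambda^*/2\le\lambda\le2\lambda^*$. Finally, each error matrix has operator norm at most $(M+1)e_B\le\lambda/2$. $\square$

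**Lemma 2.** *Let $\rho$ be a probability measure on $[0,1]$ with $\rho([0,\varepsilon])\ge e^{-L}$, where $0\le\varepsilon\le1$ and $L\ge1$. For every real $m>0$, there is a real polynomial $R$ of degree at most $m$ such that $|R(\zeta)|\le(4+4|\zeta|)^m$ on $\mathbb C$ and*
$$\int R^2d\rho\ge e^{-4L},\qquad \int tR(t)^2d\rho(t)\le288\left(\varepsilon+\frac{L^2}{m^2}\right)\int R^2d\rho .$$

**Proof of Lemma 2.** Let $p=\lceil L\rceil\le2L$. Let $r\ge0$ be the largest integer with $rp\le m$ and $(2r+1)^2\varepsilon\le1$, and put $t_0=(2r+1)^{-2}\ge\varepsilon$. The integer $r+1$ violates one of the two constraints, so
$$t_0\le\max(9\varepsilon,\,4L^2/m^2).$$
Define $S$ by
$$S(\sin^2\phi)=\frac{\sin((2r+1)\phi)}{(2r+1)\sin\phi}=\frac1{2r+1}\sum_{|j|\le r}\cos(2j\phi).$$
This polynomial has degree $r$ and leading coefficient $(-4)^r/(2r+1)$, and all its zeros lie in $[0,1]$. Thus $R=S^p$ has the required degree and growth.

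On $[0,1]$, the first formula gives $tS(t)^2\le t_0$. The second, with $\cos(2j\phi)\ge1-2j^2\sin^2\phi$, gives $S(t)\ge1-t/(6t_0)$. Hence $S\ge1/2$ on $[0,\varepsilon]$, and
$$\int R^2d\rho\ge4^{-p}e^{-L}\ge e^{-4L}.$$
For $16t_0<t\le1$ we have $S(t)^2\le1/16$, so
$$tR(t)^2\le16t_0\,16^{-p}\le16t_0\,4^{-p}e^{-L}\le16t_0\int R^2d\rho .$$
The points $t\le16t_0$ contribute at most $16t_0\int R^2d\rho$ as well. Therefore $\int tR^2d\rho\le32t_0\int R^2d\rho$. $\square$

**Lemma 3.** *Let $m\ge1$ be an integer and $0<\varepsilon\le1/2$. There are finitely supported probability measures $\rho_0$ on $\{0\}\cup[\varepsilon,1]$ and $\rho_1$ on $[\varepsilon,1]$, with equal moments up to order $m$, such that*
$$\rho_0\{\varepsilon\}\ge\tfrac12,\qquad\rho_1\{\varepsilon\}\ge\tfrac12,\qquad\rho_0\{0\}\ge\tfrac12e^{-3m\sqrt\varepsilon}.$$

**Proof of Lemma 3.** Let $T$ be the Chebyshev polynomial of degree $m$ transferred to $[\varepsilon,1]$. It takes the values $\pm1$ alternately at points $t_0<\dots<t_m$. Let $l_j$ be the Lagrange basis for these points, and let $\mathsf e_t$ denote the unit mass at $t$.

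The signed measure $\sigma=\sum_jl_j(0)\mathsf e_{t_j}$ satisfies $\int P\,d\sigma=P(0)$ for every polynomial $P$ of degree at most $m$. The signs of the $l_j(0)$ alternate, so its total variation is
$$|T(0)|=\cosh\left(m\operatorname{arcosh}\left(1+\frac{2\varepsilon}{1-\varepsilon}\right)\right)\le e^{3m\sqrt\varepsilon},$$
where we used $\operatorname{arcosh}(1+w)\le\sqrt{2w}$. The positive measures $\mathsf e_0+\sigma^-$ and $\sigma^+$ have equal moments of orders $0,\dots,m$, and their common mass is at most $|T(0)|$. Normalise each of them and average it with $\mathsf e_\varepsilon$. $\square$

**Lemma 4.** *In the setting of (A3) or (A3′), there is $c_0\in(0,1/e]$ such that, for large $n$, $\mathbf E$ contains $n^4$ points $x_i$ at positive mutual distances with the following property. For $j=1,2$, any values in $[-c_0\omega_j,c_0\omega_j]$ assigned to these points extend to a measurable function $f_j$ on $\mathbf E$ with $|f_j|\le c_0\omega_j$. Moreover, $f_1$ satisfies the regularity condition imposed on $a$, and $f_2$ the one imposed on $b$.*

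**Proof of Lemma 4.** Suppose that the $x_i$ are at mutual distances at least $h$ for a semi-metric $d'$, and that $|\xi_i|\le\varepsilon$. Put
$$f(x)=\sum_i\xi_i\,(1-2d'(x,x_i)/h)_+ .$$
At each $x$ at most one term is nonzero. Thus $f(x_i)=\xi_i$, $|f|\le\varepsilon$, and for every $\alpha\in[0,1]$,
$$|f(x)-f(x')|\le4\varepsilon\min\{1,d'(x,x')/h\}\le4\varepsilon h^{-\alpha}d'(x,x')^\alpha.\tag{7}$$

Under (A3′), a maximal $h$-separated set has at least $\mathcal N(h)\ge n^4$ points when $h=c(\log n)^{-1/\tau}$ and $c$ is small. Apply (7) with $d'=d$ and $\alpha=\alpha_j$.

Under (A3), let $J=\lceil32\log_2n\rceil$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{J/8}\ge n^4$ words $\sigma\in\{0,1\}^J$ at mutual Hamming distances at least $J/8$. The curves
$$x_\sigma(t)=(4\pi)^{-k}J^{-k-1/2}\sum_{l=1}^J\sigma_l\cos(2\pi(J+l)t)$$
belong to $\mathbf E$. By orthogonality, their mutual $d_q$-distances are at least $(4\pi)^{-k}J^{q-k}/4$ for every $0\le q\le k$. Apply (7) with $d'=d_{q_j}$ and $\alpha=1$. The functions $d_q(\cdot,x_\sigma)$ are lower semicontinuous on $(\mathbf E,d_0)$, so the extensions are measurable. $\square$

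### 5.2. Proof of main results

**Proof of Proposition 1.** Work on the event of Lemma 1. In (2), the numerator is at most $\int_BQ_v(z)^2d\mu$ and the denominator is at least $\theta\int_BQ_v(z)^2d\mu+\lambda|v|^2/2$. So $\mathbf U+\lambda\mathbf I$ is positive definite and $\hat\Gamma(B)\le\Gamma$. This proves part 1.

For part 2, given $B$ and $v$ with $I=\int_BQ_v(z)^2d\mu>0$, put
$$\Delta=\frac1I\int_B(a-\theta)Q_v(z)^2d\mu,\qquad\eta=\frac{2\lambda|v|^2}I .$$
If $\eta\le1$, Lemma 1 gives
$$\hat\Gamma\ge\frac{1-\eta}{\theta+\Delta+\eta}\ge\Gamma-D\eta-D^2(\Delta+\eta).\tag{8}$$
It remains to choose $B$ and $v$. Set $\kappa=\min\{1/200,\ \beta/(800D)\}$.

*Choice of the cell.* Discard the null set $\{a<\theta\}$ and let $W=\{a\le\theta+u\}$. Some member $B$ of the collection satisfies
$$P_X(W\cap B)\ge\tfrac12e^{-L}\{P_X(B)+n^{-1/10}\}.\tag{9}$$
Otherwise, summing over the collection would contradict the hypothesis. Since $y^{-2D}=n^{-1/10}$, we obtain $\mu(B)\gtrsim e^{-L}n^{-1/5}$. Therefore
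$$\lambda/\mu(B)\lesssim n^{-\beta/(40D)}+e^Ln^{-2/15}\lesssim e^Ln^{-20\kappa}.\tag{10}$$

*The case $w_1\le w_2$.* Take $Q_v=1$. As $B$ meets $W$, we have $\Delta\le u+w_1$. Now (8) and (10) give (4).

*The case $w_2<w_1$.* Let $s_B=\inf_Bs$. For $x\in B$ and $x'\in W\cap B$,
$$s(x')\le\theta+u+b(x)+w_2.\tag{11}$$
This inequality has two consequences. First, $\theta+b(x)\le s(x)$ for all $x\in B$, so
$$W\cap B\subset B':=\{x\in B:s(x)\le s_B+u+w_2\}.$$
Second, $s_B\le s(x')$ and $b(x)=s(x)-a(x)$, so
$$a(x)-\theta\le s(x)-s_B+u+w_2\qquad(x\in B).\tag{12}$$

The set $B'$ is a sublevel set of $s$ in $B$. Weighting by the decreasing function $y^{-s}$ can only increase its relative mass. Also $c_1c_2/s\in[1/(2D^3),D^3]$. With (9), this gives
$$\frac{\mu(B')}{\mu(B)}\ge\frac{P_X(B')}{2D^6P_X(B)}\ge e^{-L'},\qquad L'=L+\log(4D^6).$$

Define $t(x)=(e^{-s_B}-z(x))/(2w_1)$ on $B$. We have
$$e^{-2D}(s-s_B)\le2w_1t\le s-s_B\le2w_1.\tag{13}$$
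Let $\rho$ be the law of $t$ under $\mu(\cdot\cap B)/\mu(B)$. It is carried by $[0,1]$, and it gives mass at least $e^{-L'}$ to $[0,\varepsilon]$, where $\varepsilon=\min\{1,(u+w_2)/(2w_1)\}$. Apply Lemma 2 with $L'$ and
$$m=\frac{5\kappa\log n}{\log(4+4/w_1)}\le M,$$
and define $v$ by
$$Q_v(\zeta)=R\left(\frac{e^{-s_B}-\zeta}{2w_1}\right).$$
By (12), (13) and Lemma 2,
$$\Delta\lesssim u+w_2+w_1L^2/m^2 .$$

On $|\zeta|=1$, the argument of $R$ has modulus at most $1/w_1$. Parseval's identity gives
$$|v|^2\le(4+4/w_1)^{2m}=n^{10\kappa}.$$
Moreover $I\ge e^{-4L'}\mu(B)$. By (10) and $L\le\kappa\log n$,
$$\eta\lesssim e^{5L}n^{-10\kappa}\le n^{-5\kappa}.$$
Since $\log(4+4/w_1)\le2\log(2+1/w_1)$, (8) yields (4). $\square$

**Proof of Theorem 1.** Put $\ell_n=\ell(u_n)$. The function $u\mapsto u-\omega_1\ell(u)^2/m_n^2$ is continuous, strictly increasing, negative near zero and nonnegative at $\omega_1$. Hence
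$$\omega_1/m_n^2\le u_n\le\omega_1 .$$
In particular, every negative power of $n$ is $o(u_n)$. We also have
$$\ell_n=m_n\sqrt{u_n/\omega_1}=o(\log n).$$
Indeed, if $\omega_1\to0$ then $m_n=o(\log n)$, and if $\omega_1=1$ then $u_n\to0$.

*Upper bounds.* Under (A3), the Sobolev ball satisfies $\log\mathcal N(h)\lesssim h^{-1/k}$ (Birman and Solomyak, 1967). The interpolation inequality (Adams and Fournier, 2003, Chapter 5) states that
$$\|f^{(q)}\|_2\lesssim\|f\|_2^{1-q/k}\big(\|f\|_2+\|f^{(k)}\|_2\big)^{q/k},$$
so $d_q\lesssim d_0^{1-q/k}$ on $\mathbf E$. Thus the entropy upper bound and the Hölder conditions of (A3′) hold, up to constants, with $\tau=1/k$ and $\alpha_j=1-q_j/k$. We use only these properties, and treat both settings together.

Choose $h\asymp(\log n)^{-1/\tau}$ in the grid so that $\mathcal N(h/2)\le n^{1/50}$. The $N$ cells $B_{i,h}$ are disjoint and have diameter at most $2h$. The oscillations of $a$ and $b$ on them are therefore bounded by numbers $w_j\asymp\omega_j$.

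Partition $\mathbf E$ into at most $n^{1/50}$ Borel pieces of diameter at most $h$, with probabilities $p_l$. A piece containing one of $X_1,\dots,X_N$ is covered by the cells. So the expected $P_X$-mass left uncovered is at most
$$\sum_lp_l(1-p_l)^N\le n^{1/50}/N\le2n^{-3/100}.$$
By Markov's inequality and $\ell_n=o(\log n)$, this mass is at most $e^{-\ell_n}/2$ except with probability $O(n^{-1/50})$.

By (A2), Proposition 1 then applies with $u=u_n$ and $L=\ell_n+\log2$. By (5), the third term of (4) is $O(u_n)$. Since $|\hat\Gamma-\Gamma|\le D$ on the exceptional events,
$$\mathbb E|\hat\Gamma-\Gamma|\lesssim\min(\omega_1,\omega_2)+u_n .$$

If $G$ is known, divide $[0,D]$ into $N$ equal intervals and intersect every default cell with their preimages under $b$. The family has at most $nN^2\le n^2$ members, with at most $N^2\le n^{1/10}$ for each $h$. The same argument with $w_2=D/N$ gives $\mathcal R_n(G)\lesssim u_n$.

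*Reduction for the lower bounds.* Let $X$ be uniform on the $n^4$ points of Lemma 4. Use exact Pareto laws $\overline F(t|x)=t^{-a(x)}$ and $\overline G(t|x)=t^{-b(x)}$ for $t\ge1$. We compare two priors. Under each, the pairs $(a(x_i),b(x_i))$ are independent and identically distributed, and they are extended to $\mathbf E$ by adding constants to the functions of Lemma 4.

The sampled curves are distinct with probability at least $1-n^{-2}$. Given distinct curves, and after averaging over prior $j\in\{0,1\}$, the pairs $(\log Z_i,\delta_i)$ are independent with a common mixture density $g_j$. Thus the two laws of the sample are at total variation distance at most
$$n^{-2}+n\|g_0-g_1\|_1.\tag{14}$$

Suppose that (14) tends to zero. Suppose also that, under prior $j$, with probability tending to one the model satisfies (A2) and $\Gamma$ equals a deterministic number $\Gamma_j$. Any estimator defines a test, which selects the nearer of $\Gamma_0$ and $\Gamma_1$. The two error probabilities of this test have sum at least $1-o(1)$. The minimax risk is therefore at least $(\frac14-o(1))|\Gamma_0-\Gamma_1|$.

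*The term $\min(\omega_1,\omega_2)$.* Fix any $b_0\in(0,1]$ and put $\varepsilon=b_0c_0\min(\omega_1,\omega_2)$. Under prior 1, $(a,b)=(1,b_0)$ everywhere. Under prior 0, the pair equals
$$(1-\varepsilon,\ b_0+\varepsilon)\quad\text{or}\quad(1+\varepsilon,\ b_0-\varepsilon)$$
with equal probabilities.

Given $(a,b)$, the density of $(\log Z,\delta)$ is $a^\delta b^{1-\delta}e^{-(a+b)t}$. The sum $a+b$ is always $1+b_0$, and the means of $a$ and $b$ agree under the two priors. Hence $g_0=g_1$.

Under prior 1, (A2) holds and $\Gamma=1$. Under prior 0, with probability tending to one, a fraction at least $0.45>1/e$ of the points has $a=1-\varepsilon$. Then (A2) holds because $\ell\ge1$, and $\Gamma=1/(1-\varepsilon)$. Therefore $\mathcal R_n\gtrsim\min(\omega_1,\omega_2)$. As $b\le2b_0$ and $a\ge1/2$ on $\mathbf E$, the censored proportion can be made smaller than any fixed positive number, as claimed in Remark 3.

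*The term $u_n$.* Take complete data. Put
$$\omega=c_0\omega_1,\qquad m=\lceil2m_n\rceil\le3m_n,\qquad\varepsilon=\left(\frac{\ell_n}{72m_n}\right)^2=\frac{u_n}{72^2\,\omega_1}\le\frac12 .$$
Under prior $j$, let $a(x_i)=1+\omega\xi_i$, where $\xi_i$ has the law $\rho_j$ of Lemma 3. Given $\xi$, the density of $\log Y$ is
$$(1+\omega\xi)e^{-(1+\omega\xi)t}=e^{-t}+\sum_{l\ge1}(\omega\xi)^l\,e^{-t}\left\{\frac{(-t)^l}{l!}+\frac{(-t)^{l-1}}{(l-1)!}\right\},\qquad t>0.$$
The coefficient of $(\omega\xi)^l$ has $L^1$ norm at most $2$, and the moments of $\rho_0$ and $\rho_1$ agree up to order $m$. Hence
$$\|g_0-g_1\|_1\le2\sum_{l>m}\omega^l\le2\omega^m\le2(\omega_1/e)^{2m_n}=2n^{-2},$$
so (14) tends to zero.

We now check (A2). Lemma 3 gives $\rho_0\{0\}\ge\frac12e^{-\ell_n/8}$, and $n^4e^{-\ell_n/8}\to\infty$. By Chebyshev's inequality, the following hold with probability tending to one.

- Under either prior, a fraction at least $0.45$ of the points has $a=1+\omega\varepsilon$.
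- Under prior 0, a fraction at least $0.45\,e^{-\ell_n/8}\ge e^{-\ell_n}$ has $a=1$.

Under prior 1 we then have $\theta=1+\omega\varepsilon$, and (A2) follows from the first statement. Under prior 0 we have $\theta=1$. For $u\le u_n$, (A2) follows from the second statement, because $\ell(u)\ge\ell_n$. For $u>u_n$, it follows from the first, because $\omega\varepsilon\le u_n$.

The two values of $\Gamma$ differ by at least $\omega\varepsilon/2\asymp u_n$. So the minimax risk for complete data is at least of order $u_n$. Complete data form a submodel, whence $\mathcal R_n\gtrsim u_n$. For a known $G$, a censored sample can be generated from a complete one, whence $\mathcal R_n(G)\gtrsim u_n$. Together with the previous bounds, this proves the theorem. $\blacksquare$
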